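# Tight Logarithmic Bounds for Multi-Step Sparse Markov Decision Processes with Deterministic Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the value functions that a deterministic sparse Markov decision process (MDP) can produce over many steps are characterized exactly. Up to uniform limits, they are the functions $\frac{\alpha}{2}\log N(e^{2z/\alpha})$, where $\alpha$ is the regularization coefficient, $z$ lists the values of the $m$ reachable goals, and $N$ is an arbitrary monotone norm. We then determine how far the constant error bound of a sparse MDP extends beyond one step. When only goals are rewarded, a reward-independent offset reduces the performance error to $\frac{\alpha}{2}\log m$ for every horizon. This is optimal up to an additive $2\alpha$, even with two actions, and a logarithmic lower bound also holds for other sparse regularizers. Finally, every multi-step value is within $\frac{\alpha}{8}\log m$ of a soft value with coefficient $\alpha/4$. No representation of polynomial size improves the constant $1/8$, and we determine the full tradeoff between size and error to leading order.

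## I. Introduction

Markov decision processes (MDPs) are often regularized so that the optimal policy keeps several good options. Shannon entropy gives the soft MDP, whose error bound is logarithmic in the number of actions. Lee, Choi, and Oh [1] introduced the sparse MDP, which uses a Tsallis entropy and has a sparsemax policy [2]. For $z\in\mathbb R^d$ they proved

$$\max(z)\le\alpha\,\mathrm{spmax}(z/\alpha)\le\max(z)+\alpha\frac{d-1}{2d},\tag{1}$$

and they bounded the performance error by $\frac{\alpha}{2(1-\gamma)}$ for any number of actions.

This bound pays the one-step error at every step. So do the later bounds for Tsallis and general regularizers [3]–[6] and for smoothed dynamic programs [7]. The sharper rates of [8] concern a fixed MDP as the coefficient tends to zero. A robot, however, often uses many small actions to make a single choice among goals. It is natural to ask whether the horizon factor can then be removed, and whether the bound remains constant once it is removed.

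In this paper, we answer both questions for deterministic transitions. The horizon factor can be removed, but the logarithm that sparse MDPs were designed to avoid returns, now in the number of goals.

We first characterize the multi-step sparse Bellman operation. After exponentiation it is a monotone norm, and two actions suffice to approximate every monotone norm. Next, we show that the best horizon-free performance bound for $m$ goals is $\frac{\alpha}{2}\log m$, up to an additive $2\alpha$. We then ask how well a multi-step value can be summarized. With $L$ bits, the optimal error is $\frac{\alpha}{8}\log(m/\log L)+O(\alpha\log\log m)$. For polynomial $L$, a soft value with coefficient $\alpha/4$ attains the leading term.

## II. Background

### A. Sparse Markov Decision Processes

We consider a finite MDP with deterministic transition $f(s,a)$, reward $r(s,a)$, and discount $\gamma\in(0,1]$. The sparse Bellman operation of [1] is

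$$U^{sp}(x)(s)=\max_{p}\Big\{\sum_a p_a\big(r(s,a)+\gamma x(f(s,a))\big)+\frac{\alpha}{2}\big(1-\|p\|_2^2\big)\Big\},$$

where $p$ ranges over distributions on actions. The unique maximizer is the sparsemax distribution.

Fix an initial state $s_0$ and a horizon $T\ge1$. The states $g_1,\dots,g_m$ reachable in exactly $T$ steps are called *goals*. Writing $z_j=\gamma^Tx(g_j)$, we define the *multi-step value*

$$\Phi(z)=(U^{sp})^T(x)(s_0).$$

By the chain rule, $\rho(z)=\nabla\Phi(z)$ is the distribution of the goal reached by the sparsemax policies. If $\gamma<1$ and $x$ is the fixed point of $U^{sp}$, it is the distribution of $s_T$ under the optimal policy of [1].

### B. Multi-Step Values of Ordinary and Soft MDPs

Let $\mathrm{lse}_\beta(z)=\beta\log\sum_je^{z_j/\beta}$ and $\mathrm{lse}_0=\max$. The multi-step value of an ordinary deterministic MDP has the form $\mathrm{lse}_0(c+z)$. That of an undiscounted deterministic soft MDP has the form $\mathrm{lse}_\alpha(c+z)$. In both cases $m$ numbers describe any number of steps, which underlies the composition of value functions [9], [10].

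Mensch and Blondel [7] showed that, among separable regularizers, only Shannon entropy makes stepwise smoothing agree with smoothing over whole paths. This is the closest earlier result on the structure of $\Phi$. It shows that sparsemax does not reproduce itself under composition, but it does not identify what composition produces.

## III. Multi-Step Sparse Bellman Operation

We first find a property of sparsemax that survives composition. We then show that it is the only restriction on $\Phi$. All proofs are in the Appendix.

### A. Notations and Properties

Every quantity scales with $\alpha$. Theorems are stated for general $\alpha$, while lemmas and proofs take $\alpha=2$. Logarithms are natural, $e_j$ is the $j$th unit vector, and $e^z$ is taken coordinatewise.

| Term | Definition |
|---|---|
| Sparsemax operation | $\sigma_\lambda(w)=\max_p\{\langle p,w\rangle+\lambda(1-\Vert p\Vert_2^2)\}$, and $\sigma=\sigma_1$ |
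| Log-mean-exp | $\Lambda(u,v)=\log\frac{e^u+e^v}{2}$ |
| Monotone norm | A convex, positively homogeneous, coordinatewise nondecreasing $N:\mathbb R_+^m\to\mathbb R_+$ with every $N(e_j)>0$ |
| Commitment value $c_j$ | The limit of $\Phi(z)$ when $z_j=0$ and all other coordinates tend to $-\infty$ |

**Table I.** Notations.

With two actions, direct maximization gives

$$\sigma(u,v)=\begin{cases}\frac{u+v}{2}+\frac12+\frac{(u-v)^2}{8},&|u-v|\le2,\\ \max(u,v),&|u-v|\ge2.\end{cases}\tag{2}$$

### B. Sparsemax Operation as a Monotone Norm

**Lemma 1.** For $0<\lambda\le1$,

$$e^{\sigma_\lambda(w)}=\max_p\sum_ap_a\,e^{\lambda(1+\|p\|_2^2-2p_a)}\,e^{w_a}.$$

The proof is in Appendix A. The expression $1+\|p\|_2^2-2p_a$ is the Brier loss, and Lemma 1 is a dual form of its mixability, proved by Vovk and Zhdanov [11]. We use it because the right side is a maximum of nonnegative linear forms in $e^w$, and such functions are closed under composition.

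### C. Log-Sum-Exp and Max from Two Actions

Consider an agent that starts at $0\in\mathbb Z$ and moves left or right for an odd number $n$ of steps. It receives $u$ if it ends on the left and $v$ otherwise. We call this a *majority gadget*. For a backup rule $B$, its value is $M_n(u,v)=x_n(0)$, where

$$x_0(i)=\begin{cases}u,&i<0,\\v,&i\ge0,\end{cases}\qquad x_{t+1}(i)=B\big(x_t(i-1),x_t(i+1)\big).$$

**Lemma 2.** Let $B$ be symmetric and nondecreasing, with $B(u+h,v+h)=B(u,v)+h$. Suppose that

$$\omega(\delta):=\sup_{|u-v|\le\delta}|B(u,v)-\Lambda(u,v)|=o(\delta^2)\quad(\delta\to0).$$

Then $M_n\to\Lambda$ uniformly on every strip $|u-v|\le R$. For $B=\sigma-\frac12$, the convergence is uniform on $\mathbb R^2$.

Thus many sparse decisions add up to one soft decision with half the coefficient. The mechanism is the Hopf–Cole transformation, as in scaling limits of deterministic growth models [12].

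The hard maximum arises when the agent may postpone its choice.

**Lemma 3.** Let $y_0=\sigma(u,v)$ and $y_{k+1}=\sigma(\sigma(y_k,u),v)$. Then

$$0\le\max(u,v)-(y_k-2)\le\frac{8}{k+4}.$$

Both lemmas are proved in Appendix B.

### D. Characterization of Multi-Step Values

**Theorem 1.** A function $F:\mathbb R^m\to\mathbb R$ is a uniform limit of multi-step values of deterministic sparse MDPs with coefficient $\alpha$ if and only if

$$F(z)=\frac{\alpha}{2}\log N\big(e^{2z/\alpha}\big)\tag{3}$$

for some monotone norm $N$. In particular, every multi-step value has this form. The approximating MDPs can be taken to have two actions and $\gamma<1$.

The proof is in Appendix C. For $F=\Phi$ we have $N(e_j)=e^{2c_j/\alpha}$. Monotonicity and the triangle inequality therefore give

$$\max(c+z)\le\Phi(z)\le\mathrm{lse}_{\alpha/2}(c+z)\le\max(c+z)+\frac{\alpha}{2}\log m.\tag{4}$$

This is the multi-step counterpart of (1). It does not involve $T$, $\gamma$, or the number of actions. Taking $N=\|\cdot\|_1$ shows that $\frac{\alpha}{2}\log m$ cannot be reduced for any $m$.

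Determinism is necessary. A fair coin between two goals has value $(z_1+z_2)/2$, which is not of the form (3).

## IV. Performance Error Bounds for Goal Selection

In a *goal task*, all rewards before time $T$ are zero and goal $j$ has discounted return $z_j$. We allow the planner to add an offset $b\in\mathbb R^m$ to the goal returns. The offset may depend on the dynamics, but not on $z$. The performance error is

$$\mathrm{err}(z,b)=\max(z)-\langle\rho(z+b),z\rangle.$$

For $\gamma<1$, a goal task is an instance of the problem in [1]: index the states by time and make each goal absorbing with reward $(1-\gamma)\gamma^{-T}z_j$. Then $\mathrm{err}(z,0)$ is the error bounded in [1, Theorem 4].

**Theorem 2.** In every deterministic sparse MDP,

$$\rho_j(z)\le\exp\Big(\frac{2}{\alpha}\big(c_j+z_j-\Phi(z)\big)\Big).\tag{5}$$

In every goal task, $\mathrm{err}(z,-c)\le\frac{\alpha}{2}\log m$ for all $z$.

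If all $c_j$ are equal, as in a symmetric environment, no offset is needed. In general it cannot be omitted. Take $\gamma=1$ and two actions. Let one action sequence lead to $g_1$ and all others lead to $g_2$. Then $c_1=0$, while the uniform policy gives $\Phi(z)\ge\alpha T/4$ for $z\ge0$. For $z=(\alpha T/8,0)$, (5) yields $\mathrm{err}(z,0)\ge\frac{\alpha T}{8}(1-e^{-T/4})$.

We state the lower bound for a general regularizer. Suppose that playing $(p,1-p)$ earns the bonus $\Omega(p)$. We call $\Omega$ a *sparse regularizer* if it is continuous, strictly concave, symmetric about $\frac12$, and twice differentiable at $\frac12$, with

$$\theta:=-\tfrac14\Omega''(\tfrac12)>0,\qquad\kappa:=\Omega'(0^+)<\infty.$$

A finite slope at zero is what permits zero probabilities [6]. The class contains every Tsallis entropy of index $q>1$ [5]. The sparse MDP has $\Omega(p)=\alpha p(1-p)$, so $\theta=\alpha/2$ and $\kappa=\alpha$.

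**Theorem 3.** Let $\Omega$ be a sparse regularizer and let $m\ge4$ be a power of two. There are a two-action goal task with $m$ goals and a number $\gamma_0<1$ with the following property. For every $\gamma\in[\gamma_0,1]$ and every offset $b$, some $z$ satisfies

$$\mathrm{err}(z,b)\ge\theta\log m-\kappa-2\theta.$$

When this bound is positive, the best goal for this $z$ is unique and is reached with probability zero.

The proofs of Theorems 2 and 3 are in Appendix D. For the sparse MDP and these $m$, they give

$$\frac{\alpha}{2}\log m-2\alpha\ \le\ \sup_{\text{goal tasks}}\ \inf_b\ \sup_z\ \mathrm{err}(z,b)\ \le\ \frac{\alpha}{2}\log m.$$

Hence no bound can be independent of both the horizon and the number of goals. The corresponding upper bound for an undiscounted soft MDP is $\alpha\log m$. The one-step contrast between a constant and a logarithm thus becomes a factor of two over many steps.

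## V. Approximation Error Bounds for Multi-Step Models

Hierarchical planning replaces a region of an MDP by a model of its value as a function of the values at its exits [13]. For the ordinary and soft MDPs of Section II-B, $m$ numbers give an exact model. For a sparse MDP, centering (4) gives a model with error $\frac{\alpha}{4}\log m$. A soft model halves this error.

**Theorem 4.** For every multi-step value $\Phi$, there is $b\in\mathbb R^m$ such that

$$\sup_z\big|\Phi(z)-\mathrm{lse}_{\alpha/4}(b+z)\big|\le\frac{\alpha}{8}\log m.$$

If $\alpha/4$ is replaced by any fixed $\beta\ge0$, the worst-case error over $\Phi$ is at least $\frac12\max(\beta,\frac{\alpha}{2}-\beta)\log m$. So the bound is exact, and for $m\ge2$ the coefficient $\alpha/4$ is the only optimal one.

We next allow arbitrary models. An *$L$-bit model* consists of an encoder from MDPs to $\{0,1\}^L$ and a decoder from $\{0,1\}^L$ to functions $\hat\Phi:\mathbb R^m\to\mathbb R$. Neither has a computational restriction. Let $E(m,L)$ be the infimum, over such models, of the worst-case value of $\sup_z|\Phi(z)-\hat\Phi(z)|$. The worst case is over deterministic sparse MDPs of any size with $m$ goals, normalized so that all $|c_j|\le\alpha$.

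**Theorem 5.** There is an absolute constant $C$ such that, for all sufficiently large $m$ and $m^2\le L\le2^m$,

$$\frac{\alpha}{8}\log\frac{m}{\log L}-C\alpha\ \le\ E(m,L)\ \le\ \frac{\alpha}{8}\log\frac{m\log m}{\log L}+C\alpha.$$

The lower bound holds with two actions.

The proofs of Theorems 4 and 5 are in Appendix E. For fixed $0<\varepsilon<\frac18$, error $\varepsilon\alpha\log m$ requires $\exp(m^{1-8\varepsilon+o(1)})$ bits, and this many suffice. In particular, no neural network with polynomially many bits improves the leading term of Theorem 4 in the worst case.

Theorem 1 turns these statements into questions about norms, to which we apply known techniques. Axis-aligned ellipsoids were used for set functions in [14], and the tensor-power argument is due to Barvinok [15]. Nearly disjoint sets are the standard source of sketching lower bounds [14], [16].

## VI. Conclusion

We have shown that the multi-step values of deterministic sparse MDPs are, up to uniform limits, exactly the logarithms of monotone norms at coefficient $\alpha/2$. In goal tasks, an offset removes the horizon from the performance bound, and the resulting bound $\frac{\alpha}{2}\log m$ is optimal up to an additive constant. We have also shown that a soft value with coefficient $\alpha/4$ is an asymptotically optimal compact model of a sparse value. The upper bounds rely on deterministic transitions, and the lower bounds use discounts close to one.

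## Appendix

A nondecreasing function that commutes with adding a constant to all its arguments is 1-Lipschitz in the maximum norm. We use this for all backup rules and their compositions.

### A. Sparsemax Operation as a Monotone Norm

*Proof of Lemma 1.* The Gibbs variational formula states that $\log\sum_ap_ae^{h_a}=\max_q\{\langle q,h\rangle-\mathrm{KL}(q\|p)\}$. Hence the logarithm of the right side of the lemma is

$$\max_{p,q}\Big\{\langle q,w\rangle+\lambda(1-\|q\|_2^2)+\big[\lambda\|q-p\|_2^2-\mathrm{KL}(q\|p)\big]\Big\}.$$

The positive and negative parts of $q-p$ each have mass $\frac12\|q-p\|_1$. With Pinsker's inequality, this gives

$$\|q-p\|_2^2\le\tfrac12\|q-p\|_1^2\le\mathrm{KL}(q\|p).$$

The bracket is therefore nonpositive, and it vanishes at $p=q$. The maximum is $\sigma_\lambda(w)$. ∎

### B. Log-Sum-Exp and Max from Two Actions

*Proof of Lemma 2.* By symmetry and translation, assume $v=0$ and $-R\le u\le0$. Fix $0<\varepsilon<\frac14$ and put $K=\lceil\varepsilon\sqrt n\rceil$. Let $h_0^+(i)$ equal $e^u$ for $i\le-K$, equal $1$ for $i\ge0$, and be linear in between. Put $h_0^-(i)=h_0^+(i-K)$. Then $h_0^-\le e^{x_0}\le h_0^+$.

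Let $S_t$ be the simple random walk and set $h_t^\pm(i)=\mathbb E\,h_0^\pm(i+S_t)$. These functions take values in $[e^{-R},1]$ and are $1/K$-Lipschitz in $i$. They satisfy

$$\log h^\pm_{t+1}(i)=\Lambda\big(\log h^\pm_t(i-1),\log h^\pm_t(i+1)\big),$$

and the two arguments differ by at most $2e^R/K$. Induction on $t$, using monotonicity and translation, gives

$$\log h_n^-(0)-n\,\omega(2e^R/K)\le M_n(u,0)\le\log h_n^+(0)+n\,\omega(2e^R/K).$$

Since $K^2\ge\varepsilon^2n$, the error term tends to zero as $n\to\infty$.

Since $n$ is odd, $\mathbb E\,e^{x_0(S_n)}=(e^u+1)/2\ge\frac12$. Each $h_n^\pm(0)$ differs from this number by at most $\Pr(|S_n|\le K)$, whose limit is at most $\varepsilon$ by the central limit theorem. Letting $n\to\infty$ and then $\varepsilon\to0$ proves uniform convergence on the strip.

Now let $B=\sigma-\frac12$. The hypothesis follows from (2) and $\Lambda(u,v)=\frac{u+v}{2}+\log\cosh\frac{u-v}{2}$. Taking $p=(\frac12,\frac12)$ in Lemma 1 gives $B\ge\Lambda$. Since the gadget with rule $\Lambda$ has value exactly $\Lambda$, it follows that $M_n\ge\Lambda$ everywhere. For $u<-R$,

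$$M_n(u,0)\le M_n(-R,0)=\Lambda(-R,0)+o(1)\le\Lambda(u,0)+e^{-R}+o(1),$$

where $o(1)$ does not depend on $u$. Letting $R\to\infty$ completes the proof. ∎

*Proof of Lemma 3.* Put $\mu=\max(u,v)$. We have $\sigma\ge\max$ and $\sigma(\mu+2,\mu)=\mu+2$. By induction, $\mu\le y_k\le\mu+2$. Monotonicity and (2) give

$$y_{k+1}\ge\sigma(y_k,\mu)=y_k+(\mu+2-y_k)^2/8.$$

Thus $\delta_k=\mu+2-y_k\in[0,2]$ satisfies $\delta_{k+1}\le\delta_k-\delta_k^2/8$. While $\delta_{k+1}>0$, this implies $1/\delta_{k+1}\ge1/\delta_k+1/8$. Hence $\delta_k\le8/(k+4)$. ∎

### C. Characterization of Multi-Step Values

If $N$ is a monotone norm, then $y\mapsto N(|y|)$ is a norm on $\mathbb R^m$ that is invariant under sign changes. Let $\mathcal W$ be the nonnegative part of its dual unit ball. This set is compact and convex, and

$$N(y)=\max_{w\in\mathcal W}\langle w,y\rangle\qquad(y\ge0).\tag{6}$$

*Proof of Theorem 1. Necessity.* For a state $s$ reachable at time $t$, put $v_t(s)=\gamma^t(U^{sp})^{T-t}(x)(s)$. Then $v_T(g_j)=z_j$, $v_0(s_0)=\Phi(z)$, and

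$$v_t(s)=\sigma_{\gamma^t}\Big(\big(\gamma^tr(s,a)+v_{t+1}(f(s,a))\big)_a\Big).\tag{7}$$

By Lemma 1 and backward induction, $e^{v_t(s)}$ is the supremum of a bounded family of nonnegative linear forms in $y=e^z$. So $e^{\Phi(z)}=N(y)$, where $N$ is continuous, convex, homogeneous, and nondecreasing on $\mathbb R_+^m$. Since $g_j$ is reachable and $\sigma_\lambda\ge\max$, the difference $\Phi(z)-z_j$ is bounded below. Hence $N(e_j)>0$.

Suppose that multi-step values with norms $N_k$ converge uniformly. Then $N_k/N_l\to1$ uniformly on the open orthant as $k,l\to\infty$. By continuity, the same holds on $\mathbb R_+^m\setminus\{0\}$. The $N_k$ therefore converge to a monotone norm, which represents the limit.

*Sufficiency.* A *circuit* is a finite acyclic network with inputs $z_1,\dots,z_m$. Each gate computes $\sigma(r_1+u,r_2+v)$ from two earlier nodes $u,v$, which may coincide. Let $\mathcal C$ be the class of uniform limits of functions computed by circuits. Since these functions are 1-Lipschitz, $\mathcal C$ is closed under composition as well as under uniform limits.

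The class contains the shifts $u+r=\sigma(u+r-\frac12,u+r-\frac12)$. It contains $\log(e^u+e^v)$ by Lemma 2 and $\max(u,v)$ by Lemma 3. Hence it contains

$$\max_{w\in\mathcal W'}\log\langle w,e^z\rangle$$

for every finite set $\mathcal W'$ of strictly positive vectors.

Choose such sets converging to $\mathcal W$ in Hausdorff distance. Since $N(y)$ is at least a positive multiple of $\|y\|_1$, (6) shows that these functions converge uniformly to $\log N(e^z)$. So this function is in $\mathcal C$. Any circuit at finite uniform distance from it depends on all $m$ inputs.

It remains to turn a circuit into an MDP. Insert identity gates so that all paths from the output to the inputs have the same length $T$. Gates become states, and the two arguments of a gate become actions with rewards $r_1,r_2$. The output becomes $s_0$, and the inputs become absorbing goals. For $\gamma=1$, $\Phi$ is the function computed by the circuit.

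For $\gamma<1$, divide the rewards at depth $t$ by $\gamma^t$. With two actions, $0\le\sigma-\sigma_\lambda\le(1-\lambda)/2$. By (7), $\Phi$ changes by at most $T(1-\gamma^T)/2$, which tends to zero as $\gamma\to1$. ∎

### D. Performance Error Bounds for Goal Selection

*Proof of Theorem 2.* The triangle inequality gives $\partial_jN(y)\le N(e_j)=e^{c_j}$. With $y=e^z$,

$$\rho_j(z)=\frac{y_j\,\partial_jN(y)}{N(y)}\le e^{c_j+z_j-\Phi(z)},$$

which is (5).

Now put $\rho=\rho(z-c)$. By (4), $\Phi(z-c)\ge\max(z)$, so (5) gives $\rho_j\le e^{z_j-\max(z)}$. Therefore

$$\mathrm{err}(z,-c)=\sum_j\rho_j\big(\max(z)-z_j\big)\le\sum_j\rho_j\log\frac1{\rho_j}\le\log m.\qquad∎$$

*Proof of Theorem 3.* Rescale so that $\theta=1$, and let

$$B(u,v)=\max_p\{pu+(1-p)v+\Omega(p)\}-\Omega(\tfrac12).$$

Subtracting $\Omega(\frac12)$ at every step does not change the policy. We have $\Omega(\frac12+h)-\Omega(\frac12)=-2h^2+o(h^2)$, and by concavity the maximizing $h$ is $O(|u-v|)$. Hence

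$$B(u,v)=\frac{u+v}{2}+\frac{(u-v)^2}{8}+o\big((u-v)^2\big),$$

so Lemma 2 applies. Since $B$ is convex and nondecreasing, $M_n$ is convex.

*The task.* Write $m=2^{k+1}$. The two actions at $s_0$ lead to two complete binary trees of depth $k$. Each internal node of a tree is a majority gadget of length $n$, whose two outcomes lead to its children. The leaves are the goals, so $T=1+kn$.

Put $\psi_n(\delta)=M_n(\delta,0)$ and $\psi(\delta)=\Lambda(\delta,0)$. Since $e^{\psi(\delta)}-1=(e^\delta-1)/2$, the $k$th iterate satisfies

$$\psi^{k}(k\log2)=\log(2-2^{-k})<0.7.$$

The functions $\psi_n$ are nondecreasing, 1-Lipschitz, and converge to $\psi$. Fix $n$ such that $\psi_n^k(k\log2)<0.7$.

*The rewards.* Given $b$, compute all undiscounted values with terminal values $b$. Starting at $s_0$, repeatedly move to a child whose value is at most that of its sibling. This path ends at a goal $j^*$ in one of the two trees, say $\mathcal T$. Define

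$$z_j=\begin{cases}k\log2-\kappa-1,&j=j^*,\\-\kappa-1,&j\in\mathcal T,\ j\ne j^*,\\0,&j\notin\mathcal T.\end{cases}$$

*The error.* For $u\le v$ and $\delta\ge0$, convexity gives

$$M_n(u+\delta,v)-M_n(u,v)\le M_n(v+\delta,v)-M_n(v,v)=\psi_n(\delta).$$

Apply this along the chosen path, from the leaf upward. Raising the value of $j^*$ by $k\log2$ raises the value of $\mathcal T$ by less than $0.7$. Lowering all goals of $\mathcal T$ by $\kappa+1$ lowers its value by exactly that amount. So, under $z+b$, the value of $\mathcal T$ is at least $\kappa+0.3$ below that of the other tree.

As in (7), discounting multiplies the bonus at time $t$ by $\gamma^t$. This changes the value of each tree by at most $T(1-\gamma^T)\max|\Omega|$. Choose $\gamma_0$, independently of $b$, so that this is less than $0.1$ for $\gamma\ge\gamma_0$.

The gap at $s_0$ then exceeds $\kappa$. Since $\Omega(p)-\Omega(0)\le\kappa p$, the policy enters $\mathcal T$ with probability zero and has return $0$. Consequently,

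$$\mathrm{err}(z,b)\ge z_{j^*}=\log m-\log2-\kappa-1\ge\log m-\kappa-2.$$

If this bound is positive, $j^*$ is the unique best goal. ∎

### E. Approximation Error Bounds for Multi-Step Models

We use John's theorem [17, Lecture 3]: an origin-symmetric convex body in $\mathbb R^D$ contains a unique ellipsoid $\mathcal E$ of maximal volume, and the body is contained in $\sqrt D\,\mathcal E$.

For the unit ball of $N(|\cdot|)$, uniqueness makes $\mathcal E$ invariant under sign changes, hence axis-aligned. So every monotone norm on $\mathbb R_+^D$ admits weights $a_j>0$ with

$$\Big(\sum_ja_j^2y_j^2\Big)^{1/2}\le N(y)\le\sqrt D\,\Big(\sum_ja_j^2y_j^2\Big)^{1/2}.\tag{8}$$

*Proof of Theorem 4.* Apply (8) to the norm of $\Phi$ and take logarithms. The choice $b_j=\log a_j+\frac14\log m$ gives $|\Phi(z)-\mathrm{lse}_{1/2}(b+z)|\le\frac14\log m$. This is the claim for $\alpha=2$.

For the lower bound, suppose that $|\mathrm{lse}_\beta(b+z)-\mathrm{lse}_{\beta'}(z)|\le\eta$ for all $z$. Exchanging the two functions if necessary, assume $\beta\ge\beta'$. Sending all but one coordinate to $-\infty$ gives $|b_j|\le\eta$. Evaluating at $z=-b$ then gives

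$$\beta\log m-(\beta'\log m+\eta)\le\eta.$$

Thus $\eta\ge\frac12|\beta-\beta'|\log m$. By Theorem 1, both $\mathrm{lse}_0$ and $\mathrm{lse}_{\alpha/2}$ are uniform limits of multi-step values, and the lower bound follows. ∎

*Proof of Theorem 5. Lower bound.* Put $d=\lfloor\sqrt{m/(16\log L)}\rfloor$. If $d<2$, the claim is trivial for large enough $C$. Otherwise, take $s=\lfloor m/d\rfloor$ disjoint blocks of $d$ goals. Form $L+1$ independent random sets $G_0,\dots,G_L$, each containing one uniformly chosen goal from every block.

The size of a pairwise intersection is binomial with mean

$$\mu=s/d\ge m/(2d^2)\ge8\log L.$$

By the Chernoff bound, it exceeds $2\mu$ with probability at most $e^{-\mu/3}\le L^{-8/3}$. There are at most $L^2$ pairs, so we can fix sets whose pairwise intersections all have size at most $2\mu$.

For each $I\subseteq\{0,\dots,L\}$, define the monotone norm

$$N_I(y)=\max\Big\{\max_jy_j,\ \max_{i\in I}\sum_{j\in G_i}y_j\Big\},$$

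where an empty maximum is omitted. By Theorem 1, there is a two-action MDP whose value $\Phi_I$ is uniformly within $1$ of $\log N_I(e^z)$. Since $N_I(e_j)=1$, this MDP has $|c_j|\le1$.

There are $2^{L+1}$ sets $I$, so two of them, $I\ne I'$, receive the same code. We may assume that some $i$ lies in $I\setminus I'$. Let $y$ equal $1$ on $G_i$ and $1/d$ elsewhere. Then

$$N_I(y)\ge s,\qquad N_{I'}(y)\le\max\{1,\,2\mu+s/d\}=3s/d.$$

At $z=\log y$, the decoded function has error at least $\frac12\log(d/3)-1$ for one of the two MDPs. This is at least $\frac14\log(m/\log L)-O(1)$.

*Upper bound.* Put $k=\lfloor\log L/\log m\rfloor-1$. Then $1\le k\le m$ and $k\ge\log L/(3\log m)$. The number of multi-indices $\nu\in\mathbb Z_+^m$ of degree $k$ is

$$D=\binom{m+k-1}{k}\le\min\{m^k,(2em/k)^k\}.$$

With $\mathcal W$ as in (6), define on $\mathbb R_+^D$

$$\tilde N(Y)=\max_{w\in\mathcal W}\sum_\nu\binom{k}{\nu}w^\nu Y_\nu.$$

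By the multinomial theorem, $\tilde N\big((y^\nu)_\nu\big)=N(y)^k$.

The normalization gives $\max_{w\in\mathcal W}w_j=e^{c_j}\in[e^{-2},e^2]$. Averaging the $m$ maximizers gives a point of $\mathcal W$ with all coordinates at least $e^{-2}/m$. Hence

$$(e^2m)^{-k}\le\tilde N(e_\nu)\le(e^2m)^k.$$

In particular, $\tilde N$ is a monotone norm. Let $a_\nu$ be its weights from (8). Evaluating (8) at $e_\nu$ shows that $|\log a_\nu|=O(k\log m)$.

Store the integer $\ell_\nu$ nearest to each $\log a_\nu$. For large $m$, this takes $O(D\log m)\le m^{k+1}\le L$ bits. Decode to

$$\hat\Phi(z)=\frac{1}{2k}\log\sum_\nu e^{2\ell_\nu+2\langle\nu,z\rangle}+\frac{\log D}{4k}.$$

By (8), for every $z$,

$$|\Phi(z)-\hat\Phi(z)|\le\frac{\log D}{4k}+\frac1{2k}\le\frac14\log\frac{6em\log m}{\log L}+\frac12.\qquad∎$$
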